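# Globally Asymptotically Stable Position Tracking without Memory: Exact Actuator Thresholds for Axisymmetric Underactuated UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a memoryless state feedback can make the position error of a rigid UAV uniformly globally asymptotically stable while keeping the nominal flight stable. The thrust is nonnegative and bounded, the torque grows at most linearly with the angular velocity, and the reference stays away from free fall. Discontinuous laws are allowed, with solutions in the sense of Krasovskii. For a vehicle whose inertia is symmetric about the thrust axis and a reference with periodic acceleration, the critical thrust is π times the peak thrust that the reference needs. Below this value, no such controller exists. Above it, a smooth one is constructed, which also brings the thrust direction and the angular velocity to their nominal values from almost every initial state. With bounded torque, the threshold is the same if the required force has a constant direction, and no amount of thrust is enough otherwise. In particular, a thrust-to-weight ratio above π and any positive torque limit suffice for hover. The necessary conditions extend to asymmetric multirotors, and they show that with bounded torque such a controller cannot make the position error integral input-to-state stable with respect to wind.

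## I. INTRODUCTION

An underactuated unmanned aerial vehicle (UAV) can push only along one body axis, so it must rotate in order to correct its position. Rubio Scola *et al.* [1] set an attractive goal for such vehicles: a controller without memory that tracks a trajectory from every initial condition and is Strongly integral input-to-state stable (Strongly iISS, [2]) with respect to wind. They give position priority, and treat the orientation as a preference.

### A. Memory and the Topology of Rotations

For the full state, this goal is out of reach. Continuous feedback cannot globally stabilize an attitude [3], and neither can discontinuous memoryless feedback once its regularized solutions are counted [4]. The law in [1] is no exception. It is undefined when the commanded force vanishes or opposes the preferred thrust direction. Its analysis also equates the derivative of the error bivector with the angular velocity error, which is not valid for general rotations.

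The priority given to position, however, suggests a question that these obstructions do not answer. Position lives in a vector space, and a tumbling vehicle can still hold its position. Can memoryless feedback make the *position* globally asymptotically stable, and what actuators does that take?

### B. Related Work

Continuous designs such as [5], [6] give almost global results, with no position bound that is uniform over all initial attitudes. Global results use hybrid feedback [7]. The recent design of Martins *et al.* [8] saturates both thrust and torque. For hover, its standing assumption asks only for a thrust limit above the weight and positive torque limits. Willebeek-LeMair and Woolsey [9] obtain global practical tracking through free fall, using switching and unbounded inputs.

Belabbas and Ko [10] extend the obstruction of [3] to dynamic feedback, and Coron *et al.* [11] use degree theory to rule out uniform stabilization of wave maps. The degree argument below is of the same classical kind, but its target is an output, in the sense of [12]. Giving up the attitude in order to hold position is familiar from the relaxed hover of Mueller and D'Andrea [13]. The construction below also uses Teel's nested saturations [14], standard averaging corrections [15], and the convex parametrization of stabilizing gains [16].

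### C. Main Results

The results concern memoryless state feedback with bounded nonnegative thrust and at most linearly growing torque, along references that avoid free fall. The contributions are:

- **Obstructions for every vehicle.** Global position tracking requires the thrust axis to be a principal axis. With bounded torque, it also requires the turning rate of the required force to tend to zero (Theorem 1).
- **Obstructions for multirotors.** It requires π times the asymptotic peak nominal thrust. With bounded torque, it is incompatible with Strong iISS of the position error (Theorem 1).
- **A matching controller for axisymmetric vehicles.** Above π times the peak nominal thrust, a smooth law gives uniform global position tracking together with almost global convergence to the nominal flight (Theorem 2).
- **An exact characterization** for axisymmetric vehicles and periodic accelerations, apart from the threshold value itself (Corollary 1).

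Sections II and III give the notation and the model. Section IV proves the necessary conditions, and Section V constructs the controller. Section VI applies the results to the two scenarios of [1], Section VII compares them with earlier work, and Section VIII concludes.

## II. NOTATION AND TERMINOLOGY

Rotations are written as matrices, and bivectors are replaced by their dual vectors. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Also $[a]_\times y=a\times y$ and $y_+=\max\{y,0\}$. The class $\mathcal{KL}$ is as in [15]. Derivatives of Lipschitz functions along solutions are upper right Dini derivatives.

A *Krasovskii solution* of a closed loop is a trajectory whose input, at almost every time, lies in the closed convex hull of the feedback values over every neighborhood of the current time and state. This notion accounts for arbitrarily small measurement errors. For continuous feedback it gives the ordinary solutions.

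The following closure property is used [17, §7]. Suppose a locally bounded feedback of a control-affine system is replaced by convex combinations of its values within distance $1/i$. Then locally uniform limits of the resulting solutions, as $i\to\infty$, are Krasovskii solutions.

## III. DEVELOPMENT OF THE MODEL

**Assumption 1.** The vehicle is a rigid body with inertia matrix $J$, whose principal moments satisfy the strict triangle inequalities. The thrust acts along a fixed body unit vector $b$.

**Assumption 2.** The specific force $F=\ddot\xi_{\rm d}-ge_3$ required by the reference $\xi_{\rm d}$ is smooth. The functions $F,\dot F,\ddot F$ are bounded, and $\inf|F|>0$.

**Assumption 3.** The controller is a function of time and state, not necessarily continuous. Its thrust per unit mass $f$ and its torque $\tau$ satisfy
$$0\le f\le\bar f,\qquad |\tau|\le\tau_0+\tau_1|\omega|$$
for some constants $\tau_0,\tau_1$, where $\omega$ is the angular velocity. Solutions are Krasovskii solutions.

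Such a controller is called *admissible*. It is *torque-limited* if $\tau_1=0$.

### A. Equations of Motion

Let $x$ and $v$ be the position and velocity errors, $R$ the attitude, $H$ the angular momentum, and $w$ the wind acceleration. In the inertial frame, the state $X=(x,v,R,H)$ obeys
$$\dot x=v,\qquad \dot v=fn-F+w,\qquad \dot R=[\omega]_\times R,\qquad \dot H=\tau,\tag{1}$$
where $n=Rb$ and $\omega=RJ^{-1}R^\top H$. All solutions are forward complete. Unless stated otherwise, $w=0$.

When $b$ is a principal axis, let $J_3$ be its moment and $J_1,J_2$ the other two. The vehicle is *axisymmetric* if $J_1=J_2$. It is of *multirotor type* if it is axisymmetric, or if $J_3$ is strictly the largest or strictly the smallest moment. A flat multirotor has $J_3\approx J_1+J_2$ and is of this type.

### B. Control Objective

Put $d=F/|F|$ and $\eta=d\times\dot d$, and define
$$\|X\|_t=|x|+|v|+|n-d(t)|+|\omega-\eta(t)|.$$
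The *nominal flight* is the set $\|X\|_t=0$. The heading is left free.

**Definition 1.** A controller achieves *global position tracking* if:

(a) for every $\delta>0$ there is $\delta'>0$ such that $\|X(t_0)\|_{t_0}\le\delta'$ implies $\|X(t)\|_t\le\delta$ for all $t\ge t_0\ge0$;

(b) there is $\beta\in\mathcal{KL}$ such that every solution satisfies
$$|x(t)|+|v(t)|\le\beta(\|X(t_0)\|_{t_0},\,t-t_0),\qquad t\ge t_0\ge0.$$

## IV. NECESSARY CONDITIONS

In this section, an admissible controller is assumed to achieve global position tracking. Fix a nominal state $X_*$ at time $0$. By (a), its solutions satisfy $|H|\le s_*$ for some $s_*$. This is the only use made of (a). Let $\mathcal K$ be the compact set obtained from $X_*$ by letting $R$ range over $\mathrm{SO}(3)$.

### A. A Connected Family of Solutions

**Lemma 1.** For each $T>0$ there is a compact connected set $\mathcal C_T$ of states reached at time $T$ from $\mathcal K$. It contains a state with $|H|\le s_*$, and every attitude occurs in it.

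*Proof.* Approximate the feedback by smooth ones, using partitions of unity with supports of diameter less than $1/i$. Under each approximation, the image of $\mathcal K$ at time $T$ is compact and connected. The map $R(0)\mapsto R(T)$ is homotopic to the identity, so it has degree one and is onto.

These images are uniformly bounded. Let $\mathcal C_T$ be the Hausdorff limit of a subsequence. It is compact and connected, and every attitude occurs in it. By the Arzelà–Ascoli theorem and the closure property, each of its points lies on a solution from $\mathcal K$, and one lies on a solution from $X_*$. ∎

### B. Bounded Angular Momentum

**Lemma 2.** Let $T_i\to\infty$, and let $X_i\in\mathcal C_{T_i}$ have bounded momenta. Then any limit of $(R_i,\omega_i,d(T_i),\eta(T_i))$ satisfies
$$Rb=d,\qquad \omega=\eta+qRb,\qquad |b\times Jb|^2q^2\le C(1+|q|)$$
for some real $q$. If $b$ is principal and $\tau_1=0$, then also $|q||\eta|\le C$. The constant $C$ does not depend on the sequence or on the bound for its momenta.

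*Proof.* Shift the solutions from $[T_i,T_i+1]$ to $[0,1]$. Along a subsequence, $R,H,F,\dot F$ converge uniformly and $f$ converges weakly. Since $v\to0$ uniformly, the limit satisfies $fn=F$ with $f\ge0$. Hence $n=d$ and $\omega=\eta+qn$, with $q$ Lipschitz.

Put $\nu=R^\top\eta$. Almost everywhere, $\dot\nu=-q\,b\times\nu+O(1)$ and
$$R^\top\dot H=J(\dot q\,b+\dot\nu)+(qb+\nu)\times J(qb+\nu),\qquad |\dot H|\le\tau_0+\tau_1|\omega|.$$
The scalar product with $b\times Jb$ eliminates $\dot q$ and gives the first bound. If $b$ is principal, the first two components of the right side are
$$(J_1+J_3-J_2)q\nu_2+O(1),\qquad -(J_2+J_3-J_1)q\nu_1+O(1).$$
Assumption 1 then gives the second bound. By continuity, both bounds hold at time $0$. ∎

### C. Large Angular Momentum

Let the vehicle be of multirotor type, labeled so that $J_2$ is the middle moment. Put $h=H/|H|$ and $(c_1,c_2,c_3)=R^\top h$, so that $c_3=h\cdot n$. Define
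$$I=c_3^2-\varkappa c_1^2,\qquad \varkappa=\frac{J_1^{-1}-J_2^{-1}}{J_2^{-1}-J_3^{-1}}\ge0,$$
with $\varkappa=0$ if $J_1=J_2$. Euler's equations show that torque-free motion conserves $I$. Hence
$$|\dot h|+|\dot I|\le C|\tau|/|H|.\tag{2}$$

**Lemma 3.** Consider solutions, with any wind, on intervals $[T_i,T_i+\delta_i]$ such that $\delta_i|H(T_i)|\to\infty$. Suppose that $\delta_i\to0$, or that $\tau_1=0$ and $\delta_i$ is constant. Let $(n,h,I)(T_i)\to(n_0,h_0,I_0)$, and let $\lambda$ be a weak limit of the distributions of $n$ over these intervals.

(a) If $I_0>0$, then $h_0\cdot n_0\ne0$, and $h_0\cdot n$ has the same sign on the support of $\lambda$.

(b) If $I_0=0$, then $\lambda$ is uniform on the great circle orthogonal to $h_0$.

*Proof.* By (2) and Assumption 3, $h\to h_0$, $I\to I_0$ and $|H|/|H(T_i)|\to1$, uniformly on the intervals. Since $c_3^2\ge I$, part (a) follows.

For (b), pass to a weak limit $\tilde\lambda$ of the distributions of $R$. Let $D_h$ denote differentiation along the torque-free flow on $\mathrm{SO}(3)$ with unit momentum $h$. A smooth function $\phi(R)$ has derivative $|H|D_h\phi$. Integrating and dividing by $\delta_i|H(T_i)|$ gives $\int D_{h_0}\phi\,d\tilde\lambda=0$. Thus $\tilde\lambda$ is invariant under that flow, and it is supported in $\{I=0\}$.

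If $\varkappa=0$, then $c_3=0$ on this set. If $\varkappa>0$, then $\dot c_2=(J_1^{-1}-J_3^{-1})c_1c_3$ makes $c_2$ strictly monotone on every orbit in the set, except where $c_1=c_3=0$. By Poincaré recurrence, $\tilde\lambda$ is concentrated on the latter orbits. In both cases $n\perp h_0$ and $\dot n=h_0\times n/J_2$. The only invariant distribution of this rotation is the uniform one. ∎

### D. Actuator Requirements

**Theorem 1 (Necessary Conditions).** Let Assumptions 1 and 2 hold, and let an admissible controller achieve global position tracking.

(i) The thrust axis is a principal axis.

(ii) If the controller is torque-limited, then $\eta(t)\to0$.

Suppose in addition that the vehicle is of multirotor type.

(iii) $\bar f\ge\pi\limsup_{t\to\infty}|F(t)|$.

(iv) If the controller is torque-limited, then for every $\delta>0$ the position error is unbounded over the solutions from $\mathcal K$ and the winds with $|w|\le\delta$ that act during a single time interval of length one.

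*Proof.* Each $\mathcal C_T$ contains an *inverted state*, with $n=-d(T)$. By Lemma 2, the momenta of these states tend to infinity with $T$. Since $\mathcal C_T$ is connected, for every $s_1>s_*$ and all large $T$ it also contains a state with $|H|=s_1$.

Apply Lemma 2 to these states, along times at which $|\eta|$ tends to its upper limit. In the limit, $|q|\ge s_1/C-C$. Since $s_1$ is arbitrary, (i) and (ii) follow.

For (iii), choose $T_i\to\infty$ with $F(T_i)\to F_0$ and $|F_0|=\limsup|F|$. Consider any states in $\mathcal C_{T_i}$ with $|H|\to\infty$. Choose $\delta_i\to0$ so slowly that $\delta_i|H(T_i)|\to\infty$ and $\sup_{t\ge T_i}|v|/\delta_i\to0$. Averaging $\dot v=fn-F$ over $[T_i,T_i+\delta_i]$ gives, along a subsequence,
$$y\cdot F_0\le\bar f\int(y\cdot n)_+\,d\lambda\qquad\text{for all }y\in\mathbb R^3.\tag{3}$$

The inverted states satisfy $\limsup I\le0$. Otherwise Lemma 3(a) applies with $n_0=-F_0/|F_0|$, and $y=-\operatorname{sign}(h_0\cdot n_0)h_0$ makes the left side of (3) positive and the right side zero.

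On the other hand, the limits in Lemma 2 have $R^\top H=qJ_3b+O(1)$. So for large $s_1$, and then large $i$, every state of $\mathcal C_{T_i}$ with $|H|=s_1$ has $I\ge1/2$.

Fix $0<\delta'<1/2$. For large $i$, the relatively open subset $\{|H|>s_1,\ I<\delta'\}$ of $\mathcal C_{T_i}$ is nonempty and proper. It therefore has a boundary point, at which $|H|>s_1$ and $I=\delta'$. A diagonal choice gives, along a subsequence, states $X_i\in\mathcal C_{T_i}$ with $|H|\to\infty$ and $I\to0$. Lemma 3(b) and (3), with $y=F_0/|F_0|$, yield
$$|F_0|\le\frac{\bar f}{2\pi}\int_0^{2\pi}(\cos\vartheta)_+\,d\vartheta=\frac{\bar f}{\pi}.$$

For (iv), continue from $X_i$ under the two winds $\pm\delta h(T_i)$, applied on $[T_i,T_i+1]$. Fix $\Delta>1$. By Lemma 3(b), $\int_{T_i}^{T_i+\Delta}|h(T_i)\cdot n|\,dt\to0$ along both continuations. The thrust thus has no limiting effect in the direction $h(T_i)$, and
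$$h(T_i)\cdot(x^+-x^-)(T_i+\Delta)\to\delta(2\Delta-1).$$
Since $\Delta$ is arbitrary, (iv) follows. ∎

The winds in (iv) have arbitrarily small amplitude and energy. Both ingredients of Strong iISS, namely iISS and ISS for small inputs, therefore fail for the position error. The proof also shows that every successful controller produces arbitrarily fast rotation from some initial attitudes.

## V. CASCADED CONTROL STRATEGY WITHOUT MEMORY

In this section the vehicle is axisymmetric and $\bar f>\pi\sup|F|$. The controller spins the vehicle, so that the thrust axis sweeps a cone around the angular momentum. It then tilts the cone until thrust modulation can produce the required mean force. This is possible for every cone angle, so no switching decision is needed. Finally, it closes the cone and removes the spin.

### A. State Space Representation

Let $\dot Q=[\eta]_\times Q$ with $Q(0)=\mathrm{Id}$, and put $e=d(0)$, so that $Qe=d$. Define
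$$p=Q^\top n,\qquad L=Q^\top(H/J_1-\eta),\qquad M_0=|F|Q.$$
Introduce virtual inputs $\varphi,u$ by
$$f=|F|\varphi,\qquad \tau=\eta\times H+J_1\dot\eta+J_1Qu.\tag{4}$$
Since $\dot n=H\times n/J_1$, the model becomes
$$\dot x=v,\qquad \dot v=M_0(\varphi p-e),\qquad \dot p=L\times p,\qquad \dot L=u.\tag{5}$$
The matrices $M_0,M_0^{-1},\dot M_0,\ddot M_0$ are bounded.

Put $s=|L|$. For $s>0$, put
$$l=L/s,\quad P=\mathrm{Id}-ll^\top,\quad c=p\cdot l,\quad \nu=Pp,\quad N=(p\times l)/s.$$
Then $|\nu|^2=1-c^2$, $|N|=|\nu|/s$, and
$$\dot s=l\cdot u,\qquad \dot c=\frac{\nu\cdot u}{s},\qquad \dot N=\nu+O\Big(\frac{|Pu|+|\nu||\dot s|}{s^2}\Big).\tag{6}$$

Where $p\cdot e>0$, the coordinates $q=e\cdot L$ and $Z=(x,v,p_\perp,L_\perp)\in\mathbb R^{10}$ are also used. Here $\perp$ denotes the part orthogonal to $e$. The nominal flight is $(Z,q)=0$, and near it $|Z|+|q|$ is comparable to $\|X\|_t$.

### B. Thrust Modulation on a Cone

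Choose a smooth odd function $\chi:\mathbb R\to[-1,1]$, so close to the sign function that
$$\gamma=\frac1{2\pi}\int_0^{2\pi}\chi(\cos\vartheta)\cos\vartheta\,d\vartheta\in(0,2/\pi)$$
satisfies $2\sup|F|/\gamma<\bar f$. Let $B(c)\in[0,1]$ be smooth, equal to $1$ for $|c|\le3/4$ and to $0$ for $|c|\ge7/8$. Define smooth functions $A(c)>0$ and $\theta(c)\in[0,\pi]$ by
$$(\cos\theta,\sin\theta)=A\,\big(c,\ \gamma B\sqrt{1-c^2}\big).$$

Fix a unit vector $e'\perp e$. For unit vectors $y$, set
$$l_0(c)=\cos\theta\,e+\sin\theta\,e',\qquad m(c)=\sin\theta\,e-\cos\theta\,e',$$
$$\varphi_0(c,y)=A\Big[1+B\chi\Big(\frac{y\cdot m}{\sqrt{1-c^2}}\Big)\Big].$$
The function $\varphi_0$ is smooth. Since $\gamma<3/4$, one has $A\le1/\gamma$, so $0\le\varphi_0\le2/\gamma$. The mean of $\varphi_0(c,y)y$ over the circle $y\cdot l_0=c$ is
$$Ac\,l_0+A\gamma B\sqrt{1-c^2}\,m=e.\tag{7}$$
For $|c|\ge7/8$, the cone axis is $l_0=\operatorname{sign}(c)e$.

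### C. Control Law

Fix any $\bar u>0$, and put $U=\bar u/2$. For a small $\varepsilon>0$, put
$$\sigma=\varepsilon^5,\qquad S=\varepsilon^{-6},\qquad S_1=S\exp(1/\varepsilon),\qquad r=\varepsilon/s.$$
A rate $\mu\in(0,\varepsilon^2]$ is fixed in Lemma 9. Choose the following smooth functions.

- $\zeta(s)\in[0,1]$ is $0$ for $s\le S$ and $1$ for $s\ge S_1$, with $|s\zeta'|\le2\varepsilon$.
- $\varrho(L)\in[s,s+\mu\varepsilon^2]$ equals $s$ for $s\ge1$.
- $\kappa(c,s)\in[-1,1]$ is $1$ if $c\le0.9$ or $s\le S_1$. It is $-1$ if $c\ge0.95$ and $s\ge2S_1$.
- $\psi(s,E)\in[0,1]$ is $1$ if $s\ge S$ and $|E|\le1$. It is $0$ if $s\le S/2$ or $|E|\ge2$.
- $\operatorname{sat}$ is odd and nondecreasing, is the identity on $[-1,1]$, and equals $2$ on $[3,\infty)$. It acts componentwise.

The position loop is
$$z_1=\sigma^2x+\sigma v,\qquad z_2=\sigma v,\qquad a=-r\operatorname{sat}\Big(\frac{z_2}r+\frac18\operatorname{sat}\frac{z_1}r\Big).\tag{8}$$
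It determines a small rotation $G$ and a momentum error $E$ through
$$\alpha=\zeta M_0^{-1}a,\qquad G=\exp[e\times\alpha]_\times,$$
$$l_{\rm d}=\cos(\zeta\theta)e+\sin(\zeta\theta)e',\qquad E=L-\varrho\,Gl_{\rm d}.$$
With $k=U/\sqrt{\varepsilon^4+|E|^2}$, the *base controller* is
$$\begin{aligned}\varphi&=1+\zeta\big[(1+e\cdot\alpha)\varphi_0(c,G^\top p)-1\big],\\ u&=-kE+\varepsilon\zeta\nu+(1-\psi)\mu e+\psi(\mu\kappa+k\,l\cdot E)\,l.\end{aligned}\tag{9}$$
The cutoffs make it smooth at $L=0$.

From now on, $C$ and $O(\cdot)$ are independent of $\varepsilon$, $\mu$ and the solution, and $\varepsilon$ is small relative to these constants. Constants $C_*$ may depend on the design parameters. A time $t$ is *uniform* if $t-t_0$ is bounded in terms of a bound on $\|X(t_0)\|_{t_0}$.

For $s\ge1$, $l\cdot E=|E|^2/(2s)$. Therefore $u=-kE+O(\varepsilon)$, $|u|<\bar u$, and $0\le f<\bar f$. Since $s$ grows at most linearly, $\int dt/s$ diverges, uniformly over bounded sets of initial states.

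Lemmas 4–8 allow a *small correction* of (9). This means a smooth change that vanishes for $s\ge S_1$, respects the input bounds, leaves $e\cdot u$ unchanged, and changes $u$ by at most $\mu/2$.

### D. Rotational and Translational Error Bounds

**Lemma 4.** Let $\bar G(t)$, $t\ge t'$, be a differentiable curve of rotations with $s|\dot{\bar G}|=O(\varepsilon)$ and $s|G-\bar G|\le\rho$, where $\rho\ge\varepsilon^2$ is constant. Then $\bar E=L-s\bar Gl_{\rm d}$ satisfies $|\bar E|\le C\rho$ for $t\ge t'+C(1+|\bar E(t')|)$.

*Proof.* Note that $|E-\bar E|\le2\rho$. Suppose $|\bar E|\ge\Lambda\rho$ for a large constant $\Lambda$, and put $j=\bar E/|\bar E|$. Then $u=-Uj+O(\varepsilon+1/\Lambda)$. By (6),
$$\dot{\bar E}=u-(l\cdot u)\bar Gl_{\rm d}-(\nu\cdot u)\bar G\partial_cl_{\rm d}+O(\varepsilon),\tag{10}$$
and hence
$$\frac d{dt}|\bar E|=-U+U(j\cdot l)(j\cdot\bar Gl_{\rm d})+U(j\cdot\nu)(j\cdot\bar G\partial_cl_{\rm d})+O(\varepsilon+1/\Lambda).$$
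The second term is nonpositive, because $j$ is parallel to the difference of the unit vectors $l$ and $\bar Gl_{\rm d}$.

To remove the third term, put $\Gamma=U(j\cdot N)(j\cdot\bar G\partial_cl_{\rm d})$. This vanishes for $s\le S$, so $|\Gamma|\le C/S$. Since $|dj/dt|\le C/\varepsilon^2$, (6) shows that $\dot\Gamma$ equals the third term up to $O(\varepsilon^{-2}/S)$. Thus $|\bar E|-\Gamma$ decreases at a rate of at least $U/2$ whenever $|\bar E|\ge\Lambda\rho$. Since $|\Gamma|\le\rho$, the claim follows. ∎

The next lemma removes the ripple from the velocity. Put $z=(z_1,z_2)$ and
$$\Theta=|\nu|+|E|+\min\{1,|z|/r\}.$$

**Lemma 5.** On the region $s\ge S_1$, $|E|\le1$, there is a smooth function $\bar v$ of time and state such that
$$|v-\bar v|\le C\Theta/s,\qquad \dot{\bar v}=a+O\big((|E|+\sigma\Theta)/s\big).\tag{11}$$

*Proof.* Here $l_{\rm d}=l_0$. Put $y=G^\top p$, $\Psi(c,y)=\varphi_0(c,y)y$ and $M=(1+e\cdot\alpha)M_0G$. Then
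$$\dot v=M\Psi-M_0e,\qquad Me=M_0e+a+O(|\alpha|^2).$$

Let $\langle\cdot\rangle$ denote the mean over rotations of $y$ about $l_0(c)$, and $D$ the derivative with respect to the rotation angle. The operator
$$\phi\mapsto\frac1{2\pi}\int_0^{2\pi}\vartheta\,\phi\big(c,\exp(\vartheta[l_0]_\times)y\big)\,d\vartheta$$
inverts $D$ on functions of mean zero. It gives smooth functions $h_1,h_2$ of mean zero with $Dh_1=\Psi-\langle\Psi\rangle$ and $Dh_2=h_1$.

One has $y\cdot G^\top l=c$ and $|G^\top l-l_0|=|E|/s$. So $y$ is within $|E|/s$ of the circle in (7), and $\langle\Psi\rangle=e+O(|E|/s)$. The functions $\Psi-\langle\Psi\rangle$, $h_1$ and $h_2$ vanish at $y=\pm l_0$, so they are $O(|y\times l_0|)=O(\Theta)$.

It follows that $|\dot v|\le C\Theta$. Now differentiate (8). In each component, the outer saturation varies only if $|z_2|\le4r$, and the inner one only if $|z_1|\le3r$. This gives
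$$|a|\le Cr\Theta,\qquad |\dot a|\le C\big(\sigma|\dot v|+(\sigma r+|\dot r|)\Theta\big)\le C\sigma\Theta.\tag{12}$$
Thus $\dot G$ and $\dot M-\dot M_0$ are $O(\sigma\Theta)$, and by (6) so is $\dot c$. Hence $\dot y=s\,l_0\times y+O(|E|+\sigma\Theta)$ and $\dot h_i=sDh_i+O(|E|+\sigma\Theta)$. Differentiating
$$\bar v=v-Mh_1/s+\dot M_0h_2/s^2$$
now gives (11). ∎

Let $\bar z,\bar a,\bar G,\bar E$ be obtained from $z,a,G,E$ by replacing $v$ with $\bar v$. By (11),
$$s|z-\bar z|+s|a-\bar a|+s|G-\bar G|+|E-\bar E|\le C\sigma\Theta.\tag{13}$$

**Lemma 6.** From a uniform time $t_2$ on, every solution satisfies
$$s\ge S_1,\qquad \dot s=\mu\kappa,\qquad |E|\le C\varepsilon^2,\qquad |\bar z|_\infty\le r/2.\tag{14}$$
After $t_2$, either $c\le-7/8$ forever, or eventually $c\ge0.95$ forever. Once $c\ge0.9$, it remains above $7/8$.

*Proof.* *Spin-up.* Lemma 4, with the identity rotation and $\rho=C\varepsilon$, gives $|E|\le C\varepsilon$ from a uniform time on. While $s\le S$, one has $Gl_{\rm d}=e$, and (9) gives $e\cdot\dot L\ge\mu/2$. For $S\le s\le S_1$, it gives $\dot s\ge\mu/2$. Hence $s\ge S_1$ and $\dot s=\mu\kappa$ from a uniform time on.

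*Momentum error.* Now $|\dot{\bar v}|\le Cr$ by (11). Differentiating $\bar a$ as in (12) gives $|\dot{\bar a}|\le Cr$, so $s|\dot{\bar G}|\le C\varepsilon$. By (13), Lemma 4 applies again with $\rho=\varepsilon^2$. It yields $|E|\le C\varepsilon^2$.

*Position error.* Equations (11) and (13) now give
$$\dot{\bar z}_2=\sigma(\bar a+O(\varepsilon r)),\qquad \dot{\bar z}_1=\sigma(\bar z_2+\bar a+O(\varepsilon r)),\qquad |\dot r|\le\varepsilon\sigma r.$$
Argue componentwise. While $|\bar z_2|\ge r/2$, the input $\bar a$ opposes $\bar z_2$ and $|\bar a|\ge r/4$. So $|\bar z_2|-r/2$ decreases at a rate of at least $\sigma r/8$. Since $\int r\,dt$ diverges uniformly, $|\bar z_2|\le r/2$ from a uniform time on. The outer saturation is then linear, and
$$\dot{\bar z}_1=\sigma r\big(-\tfrac18\operatorname{sat}(\bar z_1/r)+O(\varepsilon)\big).$$
The same argument bounds $\bar z_1$, which proves (14).

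*Cone angle.* Put
$$\tilde c=c+\frac{U\,N\cdot\bar E}{s\sqrt{\varepsilon^4+|\bar E|^2}},$$
so that $|\tilde c-c|\le C/s^2$. By (10), $\dot{\bar E}=O(1)$. Then (6) and (13) give $s\dot{\tilde c}=\varepsilon(1-c^2)+O(\varepsilon^3)$. Thus $\dot{\tilde c}\ge\varepsilon/(100s)$ whenever $|c|\le0.99$. The remaining claims follow from $\int dt/s=\infty$. ∎

### E. Narrow Cones

Where (14) holds and $|c|\ge7/8$, define
$$Y=\frac{2|\bar z_1|+|\bar z_2|}r,\qquad \tilde E=\bar E-\varepsilon N,$$
$$\mathcal U=\frac Y\sigma+|\tilde E|,\qquad \mathcal V=\mathcal U+\operatorname{sign}(c)\,\varepsilon s|\nu|.$$
By (13), $|E-\tilde E|\le C\sigma\Theta$, and $\Theta$ is comparable to $Y+|\tilde E|+|\nu|$. In this region $p\cdot e>0$, and the definitions give
$$|Z|/C_*\le\Theta\le C_*s|Z|.\tag{15}$$

**Lemma 7.** In this region, for every $\mu\in[0,\varepsilon^2]$,
$$\dot{\mathcal U}\le-\frac{Y+|\tilde E|}C+C\varepsilon^3|\nu|,\qquad \dot{\mathcal V}\le-\frac{Y+|\tilde E|+\varepsilon^2|\nu|}C\le-\frac{\varepsilon|\mathcal V|}{Cs}.\tag{16}$$

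*Proof.* Here $\bar a=-\bar z_2-\bar z_1/8$, the axis $l_{\rm d}$ is constant, and $k$ is comparable to $\varepsilon^{-2}$. By (11) and (13), up to errors $O((|E|+\sigma\Theta)/s)$,
$$\dot{\bar z}_1/\sigma=-\bar z_1/8,\qquad \dot{\bar z}_2/\sigma=-\bar z_2-\bar z_1/8.$$
In particular, $s|\dot{\bar G}|\le C(\varepsilon Y+\sigma\Theta)$. Furthermore,
$$\dot{\bar E}=Pu+\dot s\bar E/s-s\dot{\bar G}l_{\rm d},\qquad Pu=-kE+\varepsilon\nu+O(|E|/s).$$
By (6), the term $\varepsilon\nu$ cancels in $\dot{\tilde E}$. Using also $|\nu|^2=1-c^2$ and $|\dot s|\le\varepsilon^2$, one obtains
$$\begin{aligned}\dot Y/\sigma&\le-Y/20+C|\tilde E|/\varepsilon+C\varepsilon^4\Theta,\\ \tfrac d{dt}|\tilde E|&\le-|\tilde E|/(C\varepsilon^2)+C\varepsilon Y+C\varepsilon^3\Theta,\\ \operatorname{sign}(c)\,\varepsilon\tfrac d{dt}(s|\nu|)&\le-\varepsilon^2|\nu|/2+C|\tilde E|/\varepsilon+C\varepsilon^4\Theta.\end{aligned}$$
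Adding the first two lines, and then all three, gives the first two inequalities in (16). The last one follows from $1/\sigma\le s/\varepsilon$. ∎

**Lemma 8.** For each initial time, the initial states for which $c\le-7/8$ at all large times form a null set.

*Proof.* Fix an integer $t_3$ and a value of $s(t_3)$. Call a solution *exceptional* if it has this value and satisfies (14) and $c\le-7/8$ for all $t\ge t_3$. The flow maps are diffeomorphisms. By Fubini's theorem and a countable union, it suffices to show that the exceptional values of $Z$ at one time form a null set.

Along an exceptional solution, $\dot s=\mu$. If $\mathcal V$ were ever negative, (16) would make $-\mathcal V$ grow at least like $s^{\varepsilon/(C\mu)}$, and this exponent exceeds $2$. That contradicts $-\mathcal V\le\varepsilon s$. Hence $\varepsilon s|\nu|\le\mathcal U$, and (16) gives $\dot{\mathcal U}\le-\sigma\mathcal U/C$. So $Z\to0$ exponentially, uniformly over the exceptional solutions.

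Since $s$ is now a fixed function of time, $Z$ obeys a smooth equation with equilibrium $Z=0$. Its first two $Z$-derivatives, and those of $\bar z/r$, $\tilde E$ and $\nu$, are bounded by powers of $s$. Define
$$\mathcal V^0(t,Z)=\lim_{\delta\downarrow0}\mathcal V(t,\delta Z)/\delta.$$
This function is Lipschitz in $Z$, with a constant polynomial in $s$. Passing to the same limit in the integrated form of (16), and using (15), gives $\dot{\mathcal V}^0\le-|Z|/C_*$ along the linearized equation.

The difference $\Delta Z$ of two exceptional solutions solves the linearized equation up to an error of size $|\Delta Z|$ times an exponentially decaying factor. So there is a time $t_4$, independent of the pair, after which $\mathcal V^0(t,\Delta Z)$ is nonincreasing. It tends to zero, and therefore $\mathcal V^0(t_4,\Delta Z(t_4))\ge0$.

However, $\mathcal V^0(t_4,\cdot)$ is negative on a nonempty open cone. Indeed, the linear parts of $\bar z$ and $\tilde E$ have nine components, so they vanish at some nonzero $Z\in\mathbb R^{10}$. By (15), the linear part of $\nu$ does not vanish there. A measurable set whose differences avoid an open cone has no density point, so it is null. ∎

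### F. Return to the Nominal Flight

**Lemma 9.** One can choose $\mu$, a small correction of (9), and a further smooth change of $e\cdot u$ supported in a tube
$$\mathcal T=\{-\mu\varepsilon^2\le q\le3S_1,\ V(t,q,Z)\le V_0\},$$
with the following properties. The function $V$ is comparable to $|Z|^2$, the input bounds hold, and $\mathcal T$ is forward invariant. In $\mathcal T$, $Z$ decays uniformly exponentially and $q\to0$. The point $(Z,q)=0$ is uniformly locally exponentially stable.

*Proof.* For frozen $q\in[-1,3S_1]$, the linearization of (5) at $Z=0$ is
$$\ddot x=M_0\big((\varphi-1)e+p_\perp\big),\qquad \dot p_\perp=q\,e\times p_\perp+L_\perp\times e,\qquad \dot L_\perp=u_\perp.$$
Write it as $\dot Z=\mathcal A(t,q)Z+\mathcal B(t)(\varphi-1,u_\perp)$.

*Stabilization for each $q$.* Put $y=-M_0^{-1}(x+v)$, $\varphi-1=e\cdot y$ and $\xi=p_\perp-y_\perp$. Then $\ddot x=-x-v+M_0\xi$. Also, $\ddot\xi$ is $u_\perp\times e$ plus a linear function of $Z$ with bounded coefficients. Choose $u_\perp$ so that $\ddot\xi=-\xi-\dot\xi$. This is a bounded smooth gain that stabilizes uniformly exponentially.

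Let $K_0(t,q)$ be the linearized gain of (9) with $\mu=0$. It is constant for $0<q\le S/2$, and is extended by that constant to $q\le0$. For $q\ge S_1$, this gain also stabilizes. Indeed, $s$ is then constant, (15) and (16) give local exponential stability, and this passes to the linearization [15, Thm. 4.15].

*Interpolation.* By the converse Lyapunov theorem for linear systems [15, Thm. 4.12], each value $q_i$ has a gain $K_i$ and a smooth, bounded, uniformly positive definite matrix $W_i(t)$ such that
$$-\dot W_i+(\mathcal A+\mathcal BK_i)W_i+W_i(\mathcal A+\mathcal BK_i)^\top$$
is uniformly negative definite for $q$ near $q_i$. For $q_i\ge S_1$, take $K_i=K_0(t,q)$. Choose a finite subordinate partition of unity $\phi_i(q)$ that uses only the latter gains near $[S_1,3S_1]$. Put
$$W=\sum\phi_iW_i,\qquad K=\Big(\sum\phi_iK_iW_i\Big)W^{-1},\qquad V=Z^\top W^{-1}Z.$$
The matrix inequality is linear in $(W_i,K_iW_i)$, so it holds for $(W,K)$. Moreover, $K=K_0$ near $[S_1,3S_1]$.

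*The correction.* Add $(K-K_0)Z$ to $(\varphi,u_\perp)$, multiplied by a cutoff that equals one near $\{Z=0,\ -1/2\le q\le3S_1\}$. For any fixed $\mu$, a sufficiently thin support makes this a small correction.

The line $Z=0$ is invariant. On its part $-\mu\varepsilon^2\le q\le3S_1$, one has $\dot q=O(\mu)$, and the linearized gain is $K+O(\mu)$. Since $K$ and $W$ do not depend on $\mu$, one can fix $\mu$, then the cutoff, and then $V_0$, so that $\dot V\le-V/C_*$ in $\mathcal T$. This inequality also holds if $\dot q$ is changed by $O(\mu)$. For small $V_0$, one has in addition $\dot q\ge\mu/2$ where $q\le0$, and $\dot q\le-\mu/2$ where $q\ge2S_1$.

*Removing the spin.* Replace $e\cdot u$ by a convex combination of itself and $-\mu\tanh q$. The weight of the latter is zero outside $\mathcal T$, and one on $\{V\le V_0/2,\ -\mu\varepsilon^2/2\le q\le2S_1\}$. The flow still points inward at both ends of $\mathcal T$, and $V$ still decays. Once $V\le V_0/2$, $q$ moves toward zero, at a speed bounded below away from $q=0$. Near the origin, $\dot q=-\mu\tanh q$. ∎

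### G. Closed-Loop Stability Analysis

**Theorem 2 (Global Position Tracking without Memory).** Let Assumptions 1 and 2 hold, let the vehicle be axisymmetric, and let $\bar f>\pi\sup|F|$. For every $\bar u>0$ there is a smooth memoryless state feedback with
$$0\le f\le\bar f,\qquad |\tau-\eta\times H-J_1\dot\eta|\le J_1\bar u,$$
such that, in the absence of wind:

(i) global position tracking is achieved;

(ii) the nominal flight is uniformly locally exponentially stable;

(iii) for each initial time, $\|X(t)\|_t\to0$ from almost every initial state.

If $F$ is constant, the feedback is time-invariant.

*Proof.* Use (4) and (9), modified as in Lemma 9. That lemma gives (ii), and hence Definition 1(a). If $F$ is constant, all the design data can be chosen independent of time. Lemmas 4–8 apply to each solution until it enters $\mathcal T$.

The main estimate is that, for $t\ge t_2$ and until entry into $\mathcal T$,
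$$\Theta/s\le C_*(1+t-t_2)^{-1/2}.\tag{17}$$
To prove it, put $\bar s(t)=s(t_2)+\mu(t-t_2)$, so that $s\le\bar s$. Let $t_*\ge t_2$ be the first time with $c\ge0.9$. Up to $t_*$, one has $s=\bar s$, and (17) holds because $\Theta$ is bounded.

After $t_*$, Lemma 7 applies with $c>0$. Since $|\dot s|\le\mu\le\varepsilon^2$,
$$\frac d{dt}\frac{\mathcal V}{s^2}\le-\Big(\frac\varepsilon C-2\mu\Big)\frac{\mathcal V}{s^3}\le-\frac\mu{\bar s}\,\frac{\mathcal V}{s^2}.$$
Thus $\bar s\,\mathcal V/s^2$ is nonincreasing, and it is at most $C_*$ at $t_*$. Since $\Theta^2\le C\Theta\le C\mathcal V$, (17) follows.

Under (14), $|x|+|v|\le C_*\Theta/s$. If the solution enters $\mathcal T$ at a time $t_b\ge t_2$, then $s(t_b)\le C_*$, so (15) and (17) give $|Z(t_b)|\le C_*(1+t_b-t_2)^{-1/2}$. If it enters earlier, then $|Z(t_b)|\le C_*$. In either case $Z$ then decays exponentially. Therefore every solution satisfies
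$$|x(t)|+|v(t)|\le C_*(1+t-t_2)^{-1/2},\qquad t\ge t_2.$$
The time $t_2$ is uniform and $\dot v$ is bounded. So $(x,v)$ is bounded and converges, uniformly over bounded sets of initial states. Together with (ii), this gives the $\mathcal{KL}$ bound and proves (i).

Finally, consider a solution that never enters $\mathcal T$. If eventually $c\ge0.95$, then $\dot s=-\mu$ whenever $s\ge2S_1$, so eventually $S_1\le s\le2S_1$. Then (15) and (17) give $Z\to0$, which forces entry into $\mathcal T$. By Lemma 6, the solution must therefore have $c\le-7/8$ at all large times. Lemmas 8 and 9 now give (iii). ∎

**Corollary 1 (Exact Characterization).** Let Assumptions 1 and 2 hold, let the vehicle be axisymmetric, let $F$ be periodic or constant, and let $\bar f\ne\pi\max|F|$.

(i) An admissible controller achieving global position tracking exists if and only if $\bar f>\pi\max|F|$.

(ii) A torque-limited one exists if and only if, in addition, $F$ has a constant direction. Any positive torque limit then suffices.

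In both cases the controller can be chosen smooth.

*Proof.* For periodic $F$, $\limsup|F|=\max|F|$, and $\eta\to0$ means $\eta\equiv0$. Apply Theorems 1 and 2. ∎

## VI. CASE STUDY: TWO FLIGHT SCENARIOS

The two references simulated in [1] can now be assessed analytically. The vehicle is taken to be axisymmetric, with its rotors fixed along the symmetry axis.

### A. First Scenario: Recovering to Hover

Here $|F|=g$ and $\eta=0$. With bounded torque, memoryless global position stabilization is possible above a thrust-to-weight ratio of $\pi$ and impossible below it. For the mass of $0.025$ kg used in [1], the threshold is about $0.77$ N, against a weight of about $0.245$ N. Recovery from one particular inverted state does not test this property, because the obstruction concerns the whole family of initial attitudes.

### B. Second Scenario: A Rhodonea Curve

In complex notation, the horizontal reference of [1] is $25(\mathrm e^{1.128\,\mathrm it}+\mathrm e^{-0.376\,\mathrm it})$, and the vertical speed is constant. The force $F$ is periodic, its direction turns, and $\max|F|\approx3.74g$. No torque-limited memoryless controller achieves global position tracking of this curve, whatever its thrust and torque limits. With linearly growing torque, the thrust threshold is about $11.7g$.

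## VII. COMPARATIVE ANALYSIS

Table I places the results among the closest earlier designs.

**Table I. Guarantees of related controllers**

| Reference | Feedback | Input limits | Guarantee |
|---|---|---|---|
| [5], [6] | Continuous | No prescribed torque limit in [5] | Almost global |
| [8] | Hybrid | Thrust and torque | Robust and global, including heading |
| [9] | Switching | No upper limits | Global practical position tracking, including free fall |
| Theorem 2 | Smooth, memoryless | Thrust; also torque when $\eta\equiv0$ | Uniformly global in position; almost global in thrust direction and angular velocity |

Theorem 2 adds to almost global convergence a position guarantee that has no exceptional set. Comparing Corollary 1 with [8] shows what switching memory is worth under bounded torque. In hover, it saves a factor of $\pi$ in thrust. On a periodically turning reference, no increase in actuator size can replace it.

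Theorem 2 is an existence result for the ideal rigid body. Its constants are very conservative, and some of its solutions spin arbitrarily fast. By Section IV, every admissible controller that meets Definition 1 shares the latter feature.

## VIII. CONCLUSIONS

The topology of rotations does not prevent memoryless global position tracking, but it determines the actuators that are needed. Every successful admissible controller for a multirotor must support a fast tumble along a great circle, where at most a fraction $1/\pi$ of the maximum thrust is useful. For axisymmetric vehicles with periodic reference acceleration, any thrust above this requirement is sufficient, and a smooth controller attains it. Bounded torque further excludes persistent turning and Strong iISS of the position error.

### A. Future Work

Three questions remain open: the boundary case $\bar f=\pi\max|F|$, the exact threshold for three distinct moments of inertia, and whether linearly growing torque permits Strong iISS of the position error at the same threshold.
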